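\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\ac}{\mathfrak{a}}
\DeclareMathOperator{\Ent}{Ent}

\title[The limits of U-curve algorithms]{The limits of Model Selection through U-curve algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how many candidate models a U-curve algorithm has to evaluate. Marcondes, Simonis and Barrera gave three conditions under which the best model of a Learning Space may be found without an exhaustive search: the weak U-curve property, the strong U-curve property and Lattice Convexity. We show that, on every Learning Space, the optimal number of evaluations under the strong property is within a constant factor of the logarithm of the number of antichains, even for randomized algorithms. Our main result concerns the lattice of partitions of $n$ points, where the optimal number is asymptotically three times the size of the largest antichain, under either the strong property or Lattice Convexity. The best possible saving over an exhaustive search of this lattice is therefore a factor $n^{\gamma+o(1)}$, with $\gamma=(e\log 2)/4\approx 0.471$. Under the weak property it is a factor $1+o(1)$. The lower bounds persist for validation errors of linear classifiers, and for cross-validation errors computed from independent and identically distributed data.
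\end{abstract}

\maketitle

\section{Introduction}

A Model Selection problem is given by a family of hypotheses spaces, called models, and an estimator $\hat L$ of the error of each one, which is to be minimized over the family. To evaluate $\hat L$ at a model one has to train on it, so the number of evaluations is a natural measure of the cost of the selection.

Marcondes, Simonis and Barrera \cite{MSB} proposed to arrange the candidates in a poset, the Learning Space, and to exploit the behavior of $\hat L$ along its chains. They defined a weak and a strong U-curve property, showed that a condition they call Lattice Convexity implies the weak one, and described an algorithm that discards models without evaluating them. This extended the U-curve algorithms for feature selection \cite{RBM,RFB} beyond the Boolean lattice, above all to the lattice $\Pi_n$ of partitions of $n$ points, whose cardinality is the Bell number $B_n$. The statistical side of the framework was developed further in \cite{MP}. The saving over an exhaustive search is not quantified in \cite{MSB}, where it is left open whether a better order of visiting the models makes the search more efficient.

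The closest earlier results are of two kinds. For the Boolean lattice, optimal deterministic search goes back to Hansel's work on monotone functions \cite{Han}, and was studied for submodular functions by Genin and Muchnik \cite{GM} and for convex functions by Kovalev and Moshchenskii \cite{KM}. We claim no novelty for that lattice. For arbitrary posets, Linial and Saks \cite{LS1,LS2} showed that the deterministic cost of locating a given value of an \emph{increasing} function is of the order of the logarithm of the number of antichains. To our knowledge, the cost of minimizing a U-shaped function was known neither for arbitrary posets nor for $\Pi_n$.

We first show that the quantity of Linial and Saks also governs U-curve optimization on every Learning Space, and that allowing the algorithm to fail half of the time gains only a constant factor. We then determine the cost on $\Pi_n$ with its leading constant. Denoting by $w(\Pi_n)$ the size of the largest antichain, and $\gamma=(e\log2)/4$, the results for exact search of $\Pi_n$ are as follows.

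\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Condition on $\hat L$ & Optimal evaluations & Saving factor\\
\hline
Weak U-curve & $(1-o(1))B_n$ & $1+o(1)$\\
Strong U-curve & $(3+o(1))\,w(\Pi_n)$ & $\Theta\big(n^{\gamma}(\log n)^{-\gamma-1/4}\big)$\\
Lattice Convexity & $(3+o(1))\,w(\Pi_n)$ & $\Theta\big(n^{\gamma}(\log n)^{-\gamma-1/4}\big)$\\
\hline
\end{tabular}
\end{center}

On the Boolean lattice the cost is asymptotically the size of the three middle ranks. On $\Pi_n$ it exceeds the size of any three ranks by a power of $n$, because the largest antichains are not ranks. The order of magnitude of $w(\Pi_n)$, and with it the exponent $\gamma$, is due to Canfield and Harper \cite{CH} and Canfield \cite{Can}. We obtain the constant $3$ without a description of the largest antichains, by building three consecutive layers of almost maximum size from one of them.

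Section \ref{SecDef} fixes the definitions, and Section \ref{SecGen} treats arbitrary Learning Spaces. Section \ref{SecOpt} presents a U-curve algorithm and its optimality on $\Pi_n$, while Section \ref{SecVal} transfers the lower bounds to validation errors. The Discussion considers the scope of the results and some open questions. All proofs are in the Appendix.

\section{Learning Spaces and U-curve properties}
\label{SecDef}

In this section, we recall the concepts of \cite{MSB} that we need and define the quantity to be bounded. Logarithms are natural unless a base is shown.

\subsection{Learning Spaces}

A Learning Space is a finite family $\LL$ of sets of binary classifiers, ordered by inclusion, on which the VC dimension is finite and strictly increasing. The greatest of these dimensions is $d_{VC}(\LL)$. We denote models by $x,y,z,s$, and write $x\lessdot y$ if $x<y$ and no model lies strictly between them, in which case they are \emph{neighbors}. A sequence $x_1\lessdot\dots\lessdot x_k$ is a \emph{continuous chain}. Let $\rho(x)$ be the number of elements of a longest chain that ends at $x$. The \emph{height} of $\LL$ is $H=\max_x\rho(x)$.

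An \emph{antichain} is a set of pairwise incomparable models. The \emph{width} $w(\LL)$ is the greatest size of an antichain and, by Dilworth's theorem \cite{Dil}, $\LL$ can be partitioned into $w(\LL)$ chains. An \emph{ideal} is a downward closed set $I$, and it is determined by the antichain $\max I$ of its maximal elements. We denote by $\ac(\LL)$ the number of antichains, which is also the number of ideals. Clearly $w(\LL)\le\log_2\ac(\LL)$.

In $\Pi_n$ we write $x\le y$ if $y$ refines $x$, and $|x|$ for the number of blocks of $x$.

\subsection{U-curve properties}

Once the sample is fixed, $\hat L$ is a cost function $f:\LL\to\mathbb R$. A model is a \emph{weak local minimum} of a continuous chain if none of its neighbors in that chain has a smaller cost. It is a \emph{strong local minimum} if none of its neighbors in $\LL$ does.

\begin{definition}
A cost function $f$ belongs to the class:
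\begin{itemize}
\item $\sW$ (\textbf{weak U-curve property}) if no strong local minimum is comparable with a model of smaller cost;
\item $\sS$ (\textbf{strong U-curve property}) if, on each continuous chain, all weak local minimums have the least cost of the chain;
\item $\sC$ (\textbf{Lattice Convexity}) if
\begin{equation}\label{conv}
f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)
\end{equation}
whenever $x$ and $y$ are both neighbors of $x\wedge y$ and of $x\vee y$.
\end{itemize}
\end{definition}

Whenever $\sC$ is considered, we assume that $\LL$ is a graded lattice in which $x\lessdot y\lessdot z$ implies $x\lessdot y'\lessdot z$ for some $y'\ne y$. This holds for all graded lattices that are U-curve compatible in the sense of \cite{MSB}, including the Boolean and partition lattices.

\subsection{Evaluation complexity}

An algorithm knows $\LL$, evaluates $f$ at models chosen adaptively and possibly at random, and returns the best model it has evaluated. All other computation is free.

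\begin{definition}
For $p\in(0,1]$ and a class $\sF$ of cost functions, $Q_p(\LL,\sF)$ is the least $q$ for which some algorithm makes at most $q$ evaluations and, for every $f\in\sF$, returns a global minimum with probability at least $p$.
\end{definition}

In \cite{MSB} the properties are required of every sample, but the search uses only that the realized $\hat L$ has them, and $Q_p$ measures what that information is worth. Our hard cost functions have a unique global minimum, so the lower bounds do not depend on how ties are broken.

\section{Complexity of searching a Learning Space}
\label{SecGen}

We start with the weak property, which is the one assumed by the generic algorithm of \cite{MSB}. A simple argument shows that it saves almost nothing on $\Pi_n$.

\begin{proposition}\label{weak}
Let $\LL$ be a lattice and $x_0\in\LL$. If $S$ is the set of models incomparable with $x_0$, then $Q_p(\LL,\sW)\ge p|S|$. In particular,
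\[
Q_p(\Pi_n,\sW)\ge p\big(B_n-B_n^{o(1)}\big).
\]
\end{proposition}

The other two conditions allow a more useful operation. Keep a set $R$ of remaining models, initially $\LL$. A \emph{pruning step} at a pair $x<y$ of $R$ evaluates both models and deletes from $R$
\[
\{z:z\le x\}\ \text{ if } f(x)>f(y),\qquad\qquad \{z:z\ge y\}\ \text{ if } f(x)\le f(y).
\]
On the Boolean lattice such rules are well known, for U-shaped costs \cite{RFB} and, since the work of Cherenin, for supermodular ones (see \cite{Gol}). The next theorem shows that well chosen pruning steps are optimal up to a constant factor on every Learning Space.

\begin{theorem}\label{general}
For every Learning Space $\LL$ and $\sF\in\{\sS,\sC\}$,
\[
\tfrac18\log_2\ac(\LL)\le Q_{1/2}(\LL,\sF)\le Q_1(\LL,\sF)\le 8\log_2\ac(\LL),
\]
and the upper bound is achieved by a deterministic algorithm. Furthermore,
\begin{equation}\label{widthbound}
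Q_p(\LL,\sF)\ge p\,w(\LL)\ge\frac{p\,|\LL|}{d_{VC}(\LL)+1}.
\end{equation}
\end{theorem}

The problem differs from that of \cite{LS1,LS2} in two respects. On the one hand, a single evaluation does not tell on which side of the minimum a model lies, so one cannot simply test a central element. We instead treat one chain at a time by a weighted binary search, in the manner of Fredman \cite{Fre}. On the other hand, a randomized algorithm need not identify an ideal in order to succeed, and an entropy argument is needed to show that it learns a constant fraction of one.

By \eqref{widthbound}, the saving of an exact search is never more than a factor $d_{VC}(\LL)+1$. The width alone does not determine the complexity, since $w$ unrelated chains of $H$ models each have $\log_2\ac(\LL)=w\log_2(H+1)$.

\begin{remark}
The classes $\sW$ and $\sS$ are invariant under increasing transformations of the cost. Hence the hard functions may be rescaled to have minimum $0$ and all other values in $[1-\epsilon,1]$. For these classes, the lower bounds then hold also for algorithms that seek only a model whose cost exceeds the minimum by less than $1-\epsilon$.
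\end{remark}

\section{An optimal U-curve algorithm}
\label{SecOpt}

In this section, we present an algorithm for Learning Spaces with many symmetries, and show that on $\Pi_n$ not even its leading constant can be improved.

\subsection{U-curve on symmetric Learning Spaces}

Algorithm \ref{alg} performs a pruning step only when both outcomes would delete at least $D$ models, and lowers $D$ in stages. It leaves the models outside a set $\LL_0$ to the final search.

\begin{algorithm}[ht]
\caption{U-curve algorithm with decreasing thresholds.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\LL_0\subset\LL$, $K\ge4$, $p\in(0,1]$, an integer $i_0\geq 0$ with $2^{i_0}K>|\LL|$
\STATE $R\gets\LL$
\FOR{$D=2^{i_0}K,\,2^{i_0-1}K,\dots,K,\,K/2,\,\sqrt K$}
\WHILE{there are $x<y$ in $R\cap\LL_0$ such that $\{z\in R\cap\LL_0:z\le x\}$ and $\{z\in R\cap\LL_0:z\ge y\}$ both have at least $D$ elements}
\STATE perform the pruning step at $x<y$
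\ENDWHILE
\ENDFOR
\STATE evaluate a uniformly random set of $\lceil p|R|\rceil$ models of $R$
\RETURN the best evaluated model
\end{algorithmic}
\end{algorithm}

When a stage ends, each model of $R\cap\LL_0$ has few others below it, or has few above it, or belongs to a residual antichain. Symmetry forces the first two sets to be hardly larger than the width, and this is the origin of the constant $3$. The stages are modeled on the graph container method \cite{KW}, applied to antichains in \cite{BMT}. For a group $\Gamma$ of automorphisms of $\LL$, let $\Gamma_xy$ be the orbit of $y$ under the stabilizer of $x$.

\begin{theorem}\label{symmetric}
Let $\LL_0\subset\LL$ and $K\ge4$. Assume that, whenever $x<y$ in $\LL_0$ are the ends of a chain with $t+1$ elements,
\begin{equation}\label{orbits}
\max\{|\Gamma_xy|,|\Gamma_yx|\}\ge\max\{K,t^2/8\}.
\end{equation}
Then, for $\sF\in\{\sS,\sC\}$ and an absolute constant $c$, Algorithm \ref{alg} achieves
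\[
Q_p(\LL,\sF)\le\Big(3p+\frac{c}{\sqrt K}\Big)w(\LL)+|\LL\setminus\LL_0|+1.
\]
\end{theorem}

\subsection{U-curve on the partition lattice}

The largest rank of $\Pi_n$ has $\Theta(B_n\log n/\sqrt n)$ elements \cite{Har}. The ratio of the width to the size of this rank is $\Theta(n^a(\log n)^{-a-1/4})$, with $a=1/2-\gamma$ \cite{CH,Can}. Hence
\begin{equation}\label{canfield}
w(\Pi_n)=\Theta\big(B_n\,n^{-\gamma}(\log n)^{\gamma+1/4}\big),\qquad\gamma=\frac{e\log 2}{4}=0.4710\ldots
\end{equation}
The following is our main result.

\begin{theorem}\label{main}
For $\sF\in\{\sS,\sC\}$, uniformly in $p\in(0,1]$,
\[
Q_p(\Pi_n,\sF)=\Big(3p+O\big((\log n)^{-1/2}\big)\Big)\,w(\Pi_n).
\]
In particular, $B_n/Q_p(\Pi_n,\sF)=\Theta\big(n^{\gamma}(\log n)^{-\gamma-1/4}\big)$ for each fixed $p$.
\end{theorem}

Thus the best probability of success grows linearly with the number of evaluations, and randomization does asymptotically no better than leaving out a random part of the final search.

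For the lower bound we construct one cost function in which any of almost $3w(\Pi_n)$ models can be turned into the global minimum without violating the conditions. Three large disjoint antichains do not suffice for this, since a model lying between them could reveal where the minimum is. We need them to be consecutive, in the following sense.

\begin{proposition}\label{layers}
For all large $n$, there are ideals $J_0\supset J_1\supset J_2\supset J_3$ of $\Pi_n$ such that $|J_0\setminus J_3|\ge(3-n^{-1/30})\,w(\Pi_n)$ and
\begin{equation}\label{drop}
x<y\ \text{ and }\ y\in J_k\quad\Longrightarrow\quad x\in J_{k+1},\qquad k=0,1,2.
\end{equation}
\end{proposition}

The proof describes a partition by its number of blocks of each size. Splitting a block translates this vector. When only common sizes are involved, the translation almost preserves the distribution of a uniform partition, so it carries a largest antichain to an almost largest one. This fails for rare sizes, and we remove the difficulty by a shear that adds a common split to every rare one.

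\section{Lower bounds for validation errors}
\label{SecVal}

The bounds above concern classes of cost functions, so one should ask whether the hard functions occur as estimated errors. We show that they do, by two constructions in the spirit of Cover and Van Campenhout \cite{CVC}. As in \cite{MSB}, each model is trained by Empirical Risk Minimization (ERM) under the $0$--$1$ loss. Its error is estimated on a validation sample, giving $\hat L_{\mathrm{val}}$, or by $k$-fold cross-validation, giving $\hat L_{\mathrm{cv}(k)}$. Both results hold for every choice among tied ERM hypotheses.

The first concerns the Learning Space of \cite[Example 3]{MSB} in which the model of $x\in\Pi_n$ consists of the linear classifiers on $\mathbb R^n$, with intercept, whose weights are constant on each block of $x$.

\begin{proposition}\label{linear}
Let $n\ge2$ and $V\ge1$ be integers. For this Learning Space, there are a training sample and constants $\alpha$ and $\beta>0$ such that every $f:\Pi_n\to\{0,\dots,V\}$ satisfies $\hat L_{\mathrm{val}}=\alpha+\beta f$ for some validation sample.
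\end{proposition}

Our hard functions take nonnegative integer values, so all the lower bounds on $\Pi_n$ hold for these validation errors. The samples are, however, very large and specially chosen. If the models may be designed for the sample size, typical samples suffice.

\begin{proposition}\label{iid}
Fix $k\ge2$ and $\sF\in\{\sW,\sS,\sC\}$. Let $q_n=B_n$ if $\sF=\sW$, and $q_n=3w(\Pi_n)$ otherwise. There are a sample size $N$ and a Learning Space isomorphic to $\Pi_n$ with the following property. For every algorithm that makes at most $q$ evaluations, there is a distribution such that, for $N$ independent observations from it,
\begin{itemize}
\item[(a)] $\hat L_{\mathrm{cv}(k)}\in\sF$ with probability at least $1-1/n$;
\item[(b)] the algorithm returns a global minimum of $\hat L_{\mathrm{cv}(k)}$ with probability at most $(1+o(1))\,q/q_n+1/n$.
\end{itemize}
One may take $N=O(n^5\log n)$ for $\sW$ and $\sS$, and $N=2^{O(n)}$ for $\sC$.
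\end{proposition}

\section{Discussion}

\subsection{Main results and their scope}

The results answer, in the worst case, the question of how much a better order of visiting the models can improve a U-curve algorithm. On $\Pi_n$, no order gives an asymptotic gain under the weak property. Lattice Convexity, introduced in \cite{MSB} as a sufficient condition for that property, is worth more than it, and asymptotically as much as the strong property. Even so, it divides a more than exponential cost by less than $\sqrt n$.

The lower bounds apply to algorithms that see the data only through values of $\hat L$ and rely only on one of the three conditions. Knowledge of how a particular family is trained may give much more. This happens in the space of all classifiers on a finite domain, called the Partition Lattice Learning Space in \cite{MSB}, as we explain in Appendix \ref{AppB}. The upper bounds count only evaluations, and Algorithm \ref{alg} as written stores the whole Learning Space.

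\subsection{Perspectives for future research}

Our hard lattice convex functions have an exponentially large range, which is why Proposition \ref{iid} needs a larger sample for $\sC$. We do not know whether Theorem \ref{main} holds for lattice convex functions with polynomially bounded integer values. It would also be useful to know whether the constant $3$ can be achieved with computation polynomial in $n$ per evaluation.

\appendix
\section{Proof of results}

We begin with two lemmas, one for the upper and one for the lower bounds.

\begin{lemma}\label{prune}
If $f\in\sS$ or $f\in\sC$, then $R$ contains a global minimum after any sequence of pruning steps.
\end{lemma}

\begin{proof}
Only downward or upward closed sets are deleted, so $R$ contains every model lying between two of its elements.

Let $f\in\sS$, and consider a step at $x<y$ with $f(x)\le f(y)$ which deletes $z\ge y$. Take a continuous chain from $x$ through $y$ to $z$, and let $x'$ be the first minimizer of $f$ on its portion from $x$ to $y$. Then $x'<y$, so $x'$ stays in $R$ and is a weak local minimum of the whole chain. Hence $f(x')\le f(z)$. The case $f(x)>f(y)$ is symmetric, so the minimum over $R$ never changes.

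Let $f\in\sC$, and let $s$ be minimal in the set of global minimums. We show that $x\lessdot y\le s$ implies $f(x)>f(y)$, by downward induction on $y$, in the manner of \cite[Theorem 5]{MSB}. For $y=s$ this follows from minimality. Otherwise take $y\lessdot z\le s$ and $y'\ne y$ with $x\lessdot y'\lessdot z$. By \eqref{conv} and the induction hypothesis,
\[
f(x)-f(y)\ge f(y')-f(z)>0.
\]
Dually, $s\le x\lessdot y$ implies $f(x)\le f(y)$. Both implications extend along chains to $x<y$, so no step deletes $s$.
\end{proof}

Call $f$ \emph{strictly U-shaped} if $f(y)<\max\{f(x),f(z)\}$ whenever $x<y<z$. For $g:\LL\to\{1,2,\dots\}$, let $g^s$ be obtained by changing the value at $s$ to $0$. We say that $g$ \emph{hides} $s$ if $g^s$ is strictly U-shaped.

\begin{lemma}\label{hide}
\textup{(a)} If $g$ hides $s$, then $g^s$ and $2^{g^s}$ are in $\sS$. If $\LL$ is a lattice, then $2^{g^s}$ satisfies \eqref{conv} with slack at least $1$.

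\textup{(b)} Let $f$ be any function, and assume that each $s\in S$ is the unique global minimum of a function in $\sF$ that agrees with $f$ outside $s$. An algorithm with success probability $p$ on $\sF$, when run on $f$, evaluates each $s\in S$ with probability at least $p$. Hence $Q_p(\LL,\sF)\ge p|S|$.
\end{lemma}

\begin{proof}
(a) Both functions are strictly U-shaped. For such a function $f$, if $x<y<z$ and $f(x)\le f(y)$, then $f(y)<f(z)$, and dually. So a weak local minimum of a chain minimizes $f$ on it. If $x,y$ are incomparable and $M=\max\{g^s(x\wedge y),g^s(x\vee y)\}$, then $g^s(x),g^s(y)\le M-1$. For $2^{g^s}$, the right side of \eqref{conv} is thus at most $2^M$, while the left side is at least $2^M+1$.

(b) With the same random choices, the runs on the two functions coincide until $s$ is evaluated. The last assertion follows by summing over $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weak}]
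Let $g(x)$ be one plus the distance from $x$ to $x_0$ in the Hasse diagram, and let $s\in S$. Under $g^s$, every model other than $s$ and $x_0$ has a neighbor of strictly smaller cost. The model $s$ is the unique global minimum, and $x_0$ costs strictly less than every other model comparable with it. So $g^s\in\sW$, and Lemma \ref{hide}(b) applies.

In $\Pi_n$, let $b=\lceil\log n\rceil$ and take $x_0$ with $k=\lceil n/b\rceil$ blocks of size at most $b$. It has at most $k^k$ coarsenings and $b^n$ refinements. Their total is $e^{O(n\log\log n)}=B_n^{o(1)}$, since $\log B_n\sim n\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Partition $\LL$ into chains $C_1,\dots,C_w$, with $w=w(\LL)$.

\emph{Upper bound.} We process the chains in turn. Let $c_1<\dots<c_k$ be the elements of the current chain that are in $R$. If $k\le1$, evaluate them. Otherwise, define
\[
R_j=R\setminus\big(\{z:z\le c_{j-1}\}\cup\{z:z\ge c_{j+1}\}\big),\qquad 1\le j\le k,
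\]
omitting the sets that involve $c_0$ or $c_{k+1}$. Adding $\{z\in R:z\le c_{j-1}\}$ maps the ideals of $R_j$ injectively to ideals of $R$ that contain exactly $j-1$ or $j$ of the $c_i$. Hence the numbers $p_j=\ac(R_j)/(2\ac(R))$ sum to at most $1$.

By the theorem of Gilbert and Moore \cite{GiM}, there is a binary tree with leaves $1,\dots,k$, in this order, in which leaf $j$ has depth at most $\log_2(1/p_j)+2$. Descend this tree. At the node that separates leaf $i$ from leaf $i+1$, perform the pruning step at $c_i<c_{i+1}$ and move to the surviving side. On reaching leaf $j$, the remaining set is $R_j$, the model $c_j$ has been evaluated, and at most $2\log_2(\ac(R)/\ac(R_j))+6$ evaluations have been made.

These bounds telescope over the chains to at most $2\log_2\ac(\LL)+6w\le8\log_2\ac(\LL)$. At the end every remaining model has been evaluated, and Lemma \ref{prune} applies.

\emph{Lower bounds.} For an ideal $I$, let $g_I=H+1-\rho$ on $I$ and $g_I=H+\rho$ outside $I$. Then $g_I$ hides every $s\in\max I$. Indeed, let $x<y<z$. The case $y=s$ is trivial. If $y\in I\setminus\{s\}$, then $x\ne s$ and $g_I(x)>g_I(y)$. If $y\notin I$, then $z\ne s$ and $g_I(z)>g_I(y)$. Lemma \ref{hide} now gives $Q_p\ge pw$. Since models of equal VC dimension form an antichain, \eqref{widthbound} follows.

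Take an algorithm with $q$ evaluations and success probability $1/2$, so that $w\le2q$. Run it on $2^{g_I}$ for a uniformly random ideal $I$, and let $T$ consist of its random choices and the answers it receives. Each answer is equivalent to one bit, which says whether the evaluated model is in $I$. Let $A_j=C_j\cap\max I$, a set with at most one element, and let $E$ record which $A_j$ are empty. Denoting entropy in bits by $\Ent$,
\begin{equation}\label{ent}
\Ent(I\mid E)\ge\log_2\ac(\LL)-w,\qquad\Ent(I\mid E,T)\ge\Ent(I\mid E)-q.
\end{equation}

By Lemma \ref{hide}, given $I$, all of $A_j$ is evaluated with probability at least $1/2$. Using additional randomness, define a bit $U_j$ with $\mathbb P(U_j=1\mid I)=1/2$ that equals $1$ only on this event. When $U_j=1$, the pair $(E,T)$ determines $A_j$: it is empty, or consists of the greatest evaluated element of $C_j\cap I$. Since $U_j$ is independent of $I$, writing $F_j=(E,A_1,\dots,A_{j-1})$ we get
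\[
\Ent(A_j\mid F_j,T)\le1+\tfrac12\Ent(A_j\mid F_j,U_j=0)=1+\tfrac12\Ent(A_j\mid F_j).
\]
Summing over $j$ gives $\Ent(I\mid E,T)\le w+\frac12\Ent(I\mid E)$. With \eqref{ent}, this yields $\log_2\ac(\LL)\le2q+3w\le8q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{symmetric}]
Let $w=w(\LL)$, and let $e(S)$ be the number of pairs $x<y$ in a set $S\subset\LL_0$. We claim that, for every integer $t\ge1$,
\begin{equation}\label{super}
e(S)\ge(|S|-tw)\max\{K,t^2/8\}.
\end{equation}
Apply a uniformly random element of $\Gamma$ to a partition of $\LL$ into $w$ chains. List the elements of $S$ along each resulting chain, and count the pairs that are $t$ places apart in a list. There are at least $|S|-tw$ of them.

A fixed pair $x<y$ can be counted only if it satisfies \eqref{orbits} and lies in one of the chains. For $y'\in\Gamma_xy$, the events that $y'$ lies in the chain of $x$ have equal probabilities. They are disjoint, because an orbit is an antichain. So the pair is counted with probability at most $1/|\Gamma_xy|$, and likewise at most $1/|\Gamma_yx|$. Taking expectations proves \eqref{super}.

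Consider $R_0=R\cap\LL_0$ at the end of stage $D$. Let $S^-$ consist of the $x\in R_0$ with fewer than $D$ elements $z\le x$ in $R_0$, and define $S^+$ dually. By the stopping rule, $R_0\setminus(S^-\cup S^+)$ is an antichain. Moreover, $e(S^\pm)\le D|S^\pm|$. Taking $t=\lceil4\sqrt D\rceil$ in \eqref{super} gives $|S^\pm|\le2tw$, and taking $t=1$ gives $(1-D/K)|S^\pm|\le w$. Therefore
\[
|R_0|\le21\sqrt D\,w,\qquad\text{and}\qquad|R_0|\le(3+4D/K)\,w\ \text{ if } D\le K/2.
\]

A step of stage $D$ costs at most two evaluations and deletes at least $D$ elements of $R_0$. The first stage has no steps. A later stage $D=2^iK$, $i\ge-1$, costs at most $42\sqrt{2D}\,w/D$, and these bounds sum to $O(w/\sqrt K)$. The last stage starts with $|R_0|\le5w$, costs at most $10w/\sqrt K$, and ends with $|R_0|\le(3+4/\sqrt K)w$. Adding the final $\lceil p|R|\rceil$ evaluations gives the stated bound. By Lemma \ref{prune}, these include a global minimum with probability at least $p$.
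\end{proof}

The next two proofs use a standard description of a uniform partition \cite{AT}. The \emph{type} of $x\in\Pi_n$ is $\tau(x)=(m_1,\dots,m_n)$, where $m_j$ is the number of blocks of size $j$. Let $re^r=n$, so that $r\sim\log n$, and let $Z_1,Z_2,\dots$ be independent Poisson variables with means $\mu_j=r^j/j!$. There are $n!/\prod_j(j!^{m_j}m_j!)$ partitions of type $m$. So the law $\nu$ of the type of a uniform partition is that of $(Z_1,\dots,Z_n)$ given $\sum_{j\geq 1}jZ_j=n$. By the asymptotic formula for the Bell numbers \cite{MW},
\begin{equation}\label{poisson}
\mathbb P\Big(\sum_jjZ_j=n\Big)=\frac{B_n\,r^ne^{1-e^r}}{n!}\sim\frac1{\sqrt{2\pi n(r+1)}}=n^{-1/2-o(1)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{layers}]
Let $G=\{m\in\mathbb Z^n:\sum_jjm_j=n\}$, where negative coordinates are allowed. A \emph{move} is a vector $u_{ij}=e_i+e_j-e_{i+j}$, with $i+j\le n$ and $e_i$ the unit vectors. Write $m\le m'$ if $m'-m$ is a sum of moves. This is a partial order on $G$, as each move increases $\sum_jm_j$, and translations preserve it. If $x\lessdot y$, then $\tau(y)-\tau(x)$ is a move.

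Let $W=w(\Pi_n)/B_n$, which is at least $1/n$. The preimage under $\tau$ of an antichain is an antichain, so every antichain of $G$ has measure at most $W$. For an ideal $I$ of $G$, define
\[
\delta(I)=W-\nu(\max I)\ge0.
\]

\emph{Step 1: an ideal with $\delta=0$.} For ideals $I,I'$ of any poset,
\begin{equation}\label{supermod}
\mathbf 1_{\max(I\cup I')}+\mathbf 1_{\max(I\cap I')}\ge\mathbf 1_{\max I}+\mathbf 1_{\max I'}.
\end{equation}
Indeed, a point maximal in both is maximal in the union and in the intersection. A point maximal in $I$ is maximal in the intersection if it lies in $I'$, and in the union if it does not. In $G$, this gives
\begin{equation}\label{subadd}
\delta(I\cup I')\le\delta(I)+\delta(I').
\end{equation}

In $\Pi_n$, \eqref{supermod} shows that the ideals with $w(\Pi_n)$ maximal elements are closed under union. As in \cite{Frs}, the union of all of them is invariant under permutations of the $n$ points. Its maximal elements thus form a largest antichain $A$ with $A=\tau^{-1}(\tau(A))$.

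We claim that $\tau(A)$ is an antichain of $G$. Suppose that $x,y\in A$ and $\tau(y)-\tau(x)$ is a nonempty sum of moves. Perform these moves on $x$, as splits of blocks, in decreasing order of $i+j$. When size $c$ is reached, all moves that create blocks of size $c$ have been performed. The number of such blocks is then $\tau(y)_c$ plus the number of moves with $i+j=c$, so the splits are possible. The result is a strict refinement of $x$ of type $\tau(y)$, which lies in $A$, a contradiction. Hence the ideal $I_0$ of $G$ generated by $\tau(A)$ has $\delta(I_0)=0$.

\emph{Step 2: maps that almost preserve $\nu$.} Call a size $j$ \emph{common} if $\mu_j\ge n^{1/10}$, and \emph{rare} otherwise. As $\mu_j$ is unimodal and at most $(er/j)^j$, the common sizes form an interval $[j_-,j_+]$ with $j_+<3r$. Call $u_{ij}$ common if $i$, $j$ and $i+j$ are. There are at most $9r^2$ common moves. With $l=\lfloor r\rfloor$, Stirling's formula gives
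\[
\mu_l\ge\mu_{2l}=n^{2-2\log2+o(1)}\ge n^{3/5},
\]
so $v=u_{ll}$ is common. Define
\[
\kappa(m)=\sum_{j<j_-}m_j-\sum_{j>j_+}(j-j_+)m_j,\qquad\Psi(m)=m+\kappa(m)v.
\]
Since $\kappa(v)=0$, the map $\Psi$ is a bijection of $G$ with inverse $m\mapsto m-\kappa(m)v$. Moreover,
\[
\kappa(u_{ij})=\big[\mathbf 1_{i<j_-}+\mathbf 1_{j<j_-}-\mathbf 1_{i+j<j_-}\big]+\big[(i+j-j_+)^+-(i-j_+)^+-(j-j_+)^+\big].
\]
Both brackets are nonnegative integers. The first is positive if $\min\{i,j\}<j_-$, and the second if $i+j>j_+$. Consequently, for every move $u$,
\begin{equation}\label{shear}
\Psi(m+u)-\Psi(m)=u+\kappa(u)v\ \text{ is a sum of moves, one of them common.}
\end{equation}

Call $m\in G$ \emph{typical} if its coordinates are nonnegative, $|m_j-\mu_j|\le\mu_j^{3/5}$ for all common $j$, and $\sum_{j\text{ rare}}jm_j\le n^{1/8}$. For the independent variables $Z_j$, each of the following events fails with probability smaller than any power of $n$:
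\begin{itemize}
\item $|Z_j-\mu_j|\le\mu_j^{3/5}$ for all common $j$, by Chernoff's bound;
\item the sum of $Z_j$ over rare $j\le r^2$ is at most $2r^2n^{1/10}$, by the same bound;
\item $Z_j=0$ for all $j>r^2$, because $\mu_j\le(e/r)^j$ there.
\end{itemize}
As $2r^4n^{1/10}\le n^{1/8}$ for large $n$, \eqref{poisson} shows that the points that are not typical have measure at most $n^{-2}$.

Let $m$ be typical, and let $d$ be a common move or the vector $\kappa(m)v$. Note that $|\kappa(m)|\le n^{1/8}$. Thus $d$ is supported on common sizes and $|d_j|\le\mu_j^{3/5}$. Within $2\mu_j^{3/5}$ of the mean, consecutive probabilities of $Z_j$ have ratio $1+O(\mu_j^{-2/5})$. Hence
\[
\Big|\log\frac{\nu(m-d)}{\nu(m)}\Big|=O\Big(\sum_j|d_j|\,\mu_j^{-2/5}\Big)=O\big(n^{-1/25}+n^{1/8-6/25}\big)=O(n^{-1/25}).
\]
Let $\phi$ be $\Psi^{-1}$, or the translation by $-u$ for a common move $u$. Since $\phi$ is injective and $n^{-2}\le W/n$, there is $\eta=O(n^{-1/25})$ such that
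\begin{equation}\label{quasi}
\nu(\phi(E))\ge\nu(E)-\eta W\qquad\text{for every antichain }E\subset G.
\end{equation}

\emph{Step 3: the layers.} Define ideals of $G$ by
\[
I_{k+1}=\bigcup_{u\text{ common}}(I_k-u),\qquad k\ge0,
\]
so that $I_{k+1}\subset I_k\setminus\max I_k$. As $\max(I_k-u)=(\max I_k)-u$, inequalities \eqref{subadd} and \eqref{quasi} give $\delta(I_{k+1})\le9r^2(\delta(I_k)+\eta W)$. Hence $\delta(I_k)=O(r^4\eta W)$ for $k\le2$.

Let $J_k=\{x\in\Pi_n:\Psi(\tau(x))\in I_k\}$. If $x<y$, then \eqref{shear}, applied along a continuous chain, gives a common move $u$ with $\Psi(\tau(x))+u\le\Psi(\tau(y))$. So $y\in J_k$ implies $x\in J_{k+1}\subset J_k$. This proves \eqref{drop} and shows that the $J_k$ are ideals. Finally, by \eqref{quasi},
\[
\frac{|J_k\setminus J_{k+1}|}{B_n}\ge\nu\big(\Psi^{-1}(\max I_k)\big)\ge W-\delta(I_k)-\eta W.
\]
Summing over $k=0,1,2$ completes the proof, since $r^4\eta=o(n^{-1/30})$.
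\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} With the ideals of Proposition \ref{layers}, define
\begin{equation}\label{hard}
g(x)=\begin{cases}n+2-|x|,&x\in J_2,\\ 1,&x\in J_1\setminus J_2,\\ 1+|x|,&x\notin J_1.\end{cases}
\end{equation}
Let $x<y<z$. By \eqref{drop}, if $y\in J_1$, then $x\in J_2$ and $g(x)>g(y)$. If $y\notin J_2$, then $z\notin J_1$ and $g(z)>g(y)$. At least one of these alternatives holds.

Now let $s\in J_0\setminus J_3$. If $s=z$, then $y\in J_1$ by \eqref{drop}, and $g^s(x)>g^s(y)$. If $s=x$, then $y\notin J_2$ by \eqref{drop}, and $g^s(z)>g^s(y)$. If $s=y$ or $s\notin\{x,y,z\}$, the required inequality is immediate. Thus $g$ hides every $s\in J_0\setminus J_3$, and Lemma \ref{hide} applied to $2^g$ gives
\[
Q_p(\Pi_n,\sF)\ge p\,(3-n^{-1/30})\,w(\Pi_n).
\]

\emph{Upper bound.} Let $b=\lfloor r/1000\rfloor$, with $n$ so large that $b\ge8$. Let $\LL_0$ consist of the partitions with at least $b$ blocks of each size $1,\dots,b$. For these sizes $\mu_j\ge r$, so Chernoff's bound gives $\mathbb P(Z_j<b)\le e^{-0.99r}$. By \eqref{poisson} and \eqref{canfield},
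\[
|\Pi_n\setminus\LL_0|\le n^{-0.49+o(1)}B_n=O\big(n^{-0.01}w(\Pi_n)\big).
\]
By Theorem \ref{symmetric}, it remains to verify \eqref{orbits} for the symmetric group and $K=b/2$. Let $x<y$ be in $\LL_0$. It suffices to consider $t=|y|-|x|$.

We first obtain the bound $t^2/8$. Let $\sigma$ be the number of singletons of $y$ that are not blocks of $x$. As $x$ has at least two singletons, permuting the singletons of $y$ gives $|\Gamma_yx|\ge\binom{\sigma+2}{2}$, which is enough if $\sigma\ge t/2$.

Assume $\sigma<t/2$. For each block $B$ of $x$ with $|B|\ge2$, let $k_B$ be the number of blocks of $y$ of size at least two inside $B$. Then $\sum_B(k_B-1)=t-\sigma$. Mark one point in each of these blocks of $y$, and permute the marked points within each $B$. These permutations fix $x$ and give distinct images of $y$, so
\[
|\Gamma_xy|\ge\prod_Bk_B!\ge2^{t-\sigma}\ge2^{t/2}\ge t^2/8.
\]

We now obtain the bound $b/2$. It follows from the previous one if $t\ge b$, so assume $t<b$, and let $B$ be a block of $x$ that is split in $y$. If $|B|\le b$, then $x$ has at least $b$ blocks of this size, of which some but not all are split. Permuting these blocks gives $|\Gamma_xy|\ge b$.

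If $|B|>b$, then $B$ is split into at most $t+1<|B|$ parts, so some part $C$ has at least two points. Exchanging a fixed point of $C$ with each point of $B\setminus C$ gives $|B\setminus C|$ distinct images of $y$. Exchanging a fixed point of $B\setminus C$ with each point of $C$ gives $|C|$ distinct images. Hence $|\Gamma_xy|\ge|B|/2>b/2$.

The last assertion of the theorem follows from \eqref{canfield}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
Represent classifiers by unit vectors $\theta\in\mathbb R^{n+1}$. For each $x\in\Pi_n$, choose $\theta_x$ with nonzero weights, two of them being equal exactly when their indices share a block of $x$. The boundary hyperplanes $P_x$ of these classifiers are distinct. A \emph{probe} of $x$ is a segment perpendicular to $P_x$, centered on it and meeting no other $P_y$, with its two ends labeled by $\theta_x$. A classifier that does not separate the ends makes exactly one error on them.

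Fix one \emph{validation probe} for each $x$. Choose disjoint open neighborhoods $U_x$ of the $\theta_x$, so small that every $\theta\in U_x$ agrees with $\theta_x$ on the ends of all validation probes and has distinct weights on distinct blocks of $x$. The model of $x$ then meets $U_y$ only if $y\le x$.

On each $P_x$, choose $2nB_n|x|$ points outside the other hyperplanes, any $n$ of them affinely independent. The training sample consists of the ends of probes of length $\epsilon$ centered at these points. For small $\epsilon$, a classifier that is correct on both ends of $n$ training probes of $x$ lies in $U_x$. Otherwise, letting $\epsilon\to0$ along a subsequence, we would get a unit vector $\theta\notin U_x$ whose affine function vanishes at $n$ affinely independent points of $P_x$ and is nondecreasing in the positive normal direction of $P_x$. This forces $\theta=\theta_x$, a contradiction.

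Call the number of training probes minus the number of training errors the \emph{gain} of a classifier. It is at most the number of training probes classified correctly on both ends. The gain of $\theta_x$ is $2nB_n|x|$. A classifier in the model of $x$ but outside $U_x$ has gain at most $2nB_n(|x|-1)+nB_n$, which is smaller. So every ERM hypothesis of this model lies in $U_x$.

For the validation sample, take $V$ copies of the ends of each validation probe, and reverse the labels in $f(x)$ of the copies that belong to $x$. A classifier in $U_x$ makes $V(B_n-1)+2f(x)$ errors on these $2VB_n$ points.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iid}]
For $\sW$, take $g$ and $S$ from the proof of Proposition \ref{weak}. Otherwise take $g$ from \eqref{hard} and $S=J_0\setminus J_3$. In all cases $|S|\ge(1-o(1))q_n$. Set $(f_0,f_s,V)=(g,g^s,2n)$ for $\sW$ and $\sS$, and $(f_0,f_s,V)=(2^g,2^{g^s},2^{n+1})$ for $\sC$, so that all values lie in $\{0,\dots,V\}$. Let $\beta=1/(20nV)$, and let $N$ be the least multiple of $k$ with
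\[
N\ge16\beta^{-2}\log\big(2(k+1)nB_n\big).
\]
It has the stated order. Put $N'=N-N/k$ and $T=\lceil2\beta VN'\rceil$.

The domain is the disjoint union of $\{0,1\}^{\Pi_n}\times[0,1]$ and $\{1,\dots,n\}$. On the first part, let $h_y$ be the coordinate function indexed by $y\in\Pi_n$. The model $\mathcal M_x$ consists of the classifiers that
\begin{itemize}
\item on the first part, differ from some $h_y$ with $y\le x$ at no more than $T|y|$ points;
\item on the second part, vanish outside $\{1,\dots,|x|\}$.
\end{itemize}
Distinct $h_y$ differ at infinitely many points, so $\mathcal M_x\subset\mathcal M_y$ exactly when $x\le y$. The VC dimension of $\mathcal M_x$ is the sum of those on the two parts. The first is finite and nondecreasing in $x$, and the second is $|x|$. So this is a Learning Space isomorphic to $\Pi_n$.

Given $f$, let the label $Y$ be a fair coin, and let $X$ lie in the first part with an independent uniform last coordinate. Let $h_y(X)\ne Y$ with probability $1/4+\beta f(y)$, independently for different $y$. The error frequencies $\zeta(y)$ of the $h_y$ on the whole sample are then independent, and the law of $\zeta(y)$ depends only on $f(y)$. Let $\mathcal E$ be the event that the sample points are distinct and that the error frequency of each $h_y$ differs from its mean by less than $\beta/4$, on the whole sample and on each of the $k$ training samples. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-1/n$.

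Assume $\mathcal E$ and fix a training sample. The numbers $E_y$ of training errors of the $h_y$ differ from each other by less than $T$, and they exceed $N'/5\ge Tn$. The least number of errors among the allowed modifications of $h_y$ is therefore $E_y-T|y|$, and it is attained only by spending all changes on training points. Over $y\le x$, this number is uniquely minimized at $y=x$. So every ERM hypothesis of $\mathcal M_x$ agrees with $h_x$ on the validation fold, and
\[
\hat L_{\mathrm{cv}(k)}(\mathcal M_x)=\zeta(x),\qquad|\zeta(x)-1/4-\beta f(x)|<\beta/4.
\]
Thus $\zeta$ inherits every strict inequality between two values of $f$, and every inequality \eqref{conv} with slack at least $1$. For $f=f_s$, it follows that $\zeta\in\sF$ and that $s$ is its unique global minimum. This gives (a) for every $s\in S$.

Finally, run the algorithm on $\zeta$. The values outside $s$ have the same law under $f_s$ and $f_0$, so $s$ is evaluated with the same probability under both. Under $f_0$ these probabilities sum to at most $q$, so one of them is at most $q/|S|$. Adding $\mathbb P(\mathcal E^c)$ gives (b) for this $s$.
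\end{proof}

\section{Partition Lattice and finite domains}
\label{AppB}

In \cite[Example 2]{MSB}, the model of $x\in\Pi_n$ consists of all classifiers on $\{1,\dots,n\}$ that are constant on the blocks of $x$, and ERM takes a majority vote in each block. Consider a single validation sample, and resolve tied votes in favor of the label $0$. Merging all blocks that receive the same label does not change the trained hypothesis. So it is enough to evaluate the $2^{n-1}$ partitions with at most two blocks.

This does not conflict with our lower bounds, because the saving comes from the form of the ERM hypotheses. In fact, this space need not have the weak U-curve property, contrary to \cite[Proposition 2]{MSB}. Take $n=3$. Train on three copies of $(1,1)$ and two copies each of $(2,0)$ and $(3,0)$, and validate on $(1,0),(2,0),(3,0)$. The validation errors are
\begin{center}
\begin{tabular}{c|ccccc}
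$x$ & $1|2|3$ & $1|23$ & $12|3$ & $13|2$ & $123$\\
\hline
$\hat L_{\mathrm{val}}$ & $1/3$ & $1/3$ & $2/3$ & $2/3$ & $0$
\end{tabular}
\end{center}
The finest partition is a strong local minimum, and it is comparable with the coarsest one, which has a smaller error.

\end{document}
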